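# Quantum Graph Convolutions without QRAM: an Exact Pass Threshold and Multi-Pass Space Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph convolutional networks have been argued to save exponentially in memory, provided that the graph is held in a QRAM. We ask what remains of this saving when an $N$-node graph and its features can only be read $p$ times, in a fixed worst-case order. The task is to estimate the training cost to a small constant precision, for a filter of fixed degree $K$ and a fixed feature dimension of at least four. On arbitrary graphs, a gap between polylogarithmic quantum space and polynomial classical space occurs exactly when $K=2p-1$. For smaller $K$, $O(\log N)$ classical bits suffice, and for larger $K$, $\Omega(\sqrt N)$ qubits are necessary. On regular graphs of any fixed degree $k\ge2$, we prove that $\Omega(N^{1-2/\ell})$ qubits are necessary and $O(N^{1-1/\ell}\log N)$ bits suffice, where $\ell=\lceil (K+2)/(2p)\rceil$. This lower bound rests on an XOR lemma for multi-pass quantum streaming, which also applies to estimating the number of connected components.

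## 1 Introduction

The Quantum Graph Convolutional Networks (QGCNs) of Liao et al. [1] hold the features of $N$ nodes in logarithmically many qubits. Iosif et al. [2] analyze their trainability on regular graphs and identify a regime with an exponential space reduction. They also point out that compiling the data-loading circuits cancels this reduction, and so they assume an oracle or QRAM.

Without that assumption, a small machine has to read the data as it goes by, possibly several times. This is the streaming model, in which both classical and quantum memory can be bounded unconditionally.

Most of what is known about quantum graph streaming concerns one pass. Exponential savings were found for Boolean Hidden Matching [3] and for maximum directed cut [4]. Related separations hold for graph networks split between two parties [5] and for the smoothness of a signal that precedes its graph [6]. On the negative side, Hidden Hypermatching [7] with arity $\ell$ requires $\Omega(n^{1-2/\ell})$ qubits of one-way communication [8, 9]. There are also linear one-pass bounds for maximum cut [10] and noisy gap cycle counting [11].

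For several passes, Assadi and N [12] proved classical lower bounds on graph estimation problems using an XOR lemma. Their proof conditions on memory contents, which cannot be done with a quantum memory. Multi-pass quantum bounds for tasks such as frequency moments [13] come from problems that stay hard under unlimited interaction. That route is closed here, since $O(K)$ passes make a graph convolution easy.

In this work, we find the exact number of passes at which the QGCN cost becomes computable in polylogarithmic space, both classically and quantumly. We then prove a multi-pass quantum lower bound on regular graphs. To our knowledge, it is the first extension of the hypermatching bound of [8] to quantum algorithms with several passes. For $p=1$ our results are close to [3, 4, 8], and the main new content is the case $p\ge2$.

## 2 Preliminaries: The Streamed QGCN

Consider a simple graph on $N$ nodes, with a self-loop added at each node. We write $u\sim v$ for adjacency and $d_u$ for the degree, both including the loop. The normalized adjacency matrix has entries $\hat A_{uv}=(d_ud_v)^{-1/2}$ for $u\sim v$, and $\|\hat A\|\le1$. Node $u$ carries a feature $x_u$ and a label $y_u$, which are unit vectors in $\mathbb C^C$.

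Let $P$ be a real polynomial of degree $K\ge1$ with leading coefficient $a_K$, and let $U$ be the ansatz unitary. The cost studied in [2] is

$$L=-\frac1N\,\mathrm{Re}\sum_{u,v}P(\hat A)_{uv}\,\langle y_v|U|x_u\rangle. \tag{1}$$

The choice $P(\hat A)=\hat A^K$ gives the Simple Graph Convolution, and general $P$ covers the Linear Graph Convolution. By the shift identity in [2, Eq. 136], each gradient component also has this form.

The input is a stream of *records*: one record $(u,x_u,y_u)$ per node and one record $\{u,v\}$ per edge. Their order is arbitrary, and is the same in each of the $p$ passes.

A quantum algorithm with space $q$ keeps $q$ qubits, including its classical memory. On each record it applies a channel that depends on the record and on the pass number. It may also act between passes. It knows $N$, $P$ and $U$, and must output $L\pm\varepsilon$ with probability at least $2/3$. A classical algorithm is defined in the same way, with $q$ bits and random coins.

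## 3 The Pass Threshold for Exponential Advantage

**Assumptions.** We fix $p$, $P$, $C\ge4$ and $\varepsilon$, and let $N$ grow. Implied constants may depend on the fixed parameters. The upper bounds hold for every $\varepsilon>0$ and every $U$. The lower bounds in Theorems 1 and 2 need $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends on $P$, on $p$ and, for regular graphs, on the degree. They already hold for one-hot data and $U=\mathbb 1$, and they place no limit on computation time.

**Results.** On arbitrary graphs there are three regimes.

**Theorem 1** *Under the assumptions above, the space needed to estimate $L$ in $p$ passes is as follows.*

*(a) If $K\le 2p-2$, then $O(\log N)$ classical bits suffice.*

*(b) If $K=2p-1$, then $O(\log^{4K+1}N)$ qubits suffice, while every classical algorithm needs $\Omega(N^{1/4})$ bits.*

*(c) If $K\ge2p$, then every quantum algorithm needs $\Omega(\sqrt N)$ qubits.*

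Polylogarithmic space therefore takes exactly $\lfloor K/2\rfloor+1$ quantum passes and exactly $\lceil K/2\rceil+1$ classical passes. Part (b) obtains an exponential reduction without QRAM, against all classical algorithms with the same access to the data. Parts (a) and (c) show that no other pair $(K,p)$ admits such a gap. Unlike the dequantization in [2], part (a) makes no assumption on the rank of $\hat A$.

The quantum algorithm advances the feature state and the label state by one step per pass, and interferes them across a middle edge (Appendix B.2). The hard instances hide the middle of the graph behind a chain of pointers (Appendix C).

## 4 Regular Graphs and a Quantum XOR Lemma

The hard instances for Theorem 1 route many walks through a few nodes of high degree. This is impossible in the $k$-regular setting of [2]. Nevertheless, the space exponent on regular graphs tends to one as the depth grows.

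**Theorem 2** *Fix $k\ge2$ and let $\ell=\lceil (K+2)/(2p)\rceil$. Under the assumptions of Section 3, estimating $L$ on $k$-regular graphs in $p$ passes requires $\Omega(N^{1-2/\ell})$ qubits, and can be done with $O(N^{1-1/\ell}\log N)$ classical bits.*

Up to a logarithm, classical sampling thus compresses the input by a factor $N^{1/\ell}$, and quantum memory can at most square this factor.

**Method.** Changing one path has a negligible effect on $L$, so a hard instance must plant its signal on $\Omega(N)$ paths. A hybrid argument isolates one path, at the price of reducing the algorithm's bias to about $1/N$. Pointer chasing only excludes a bias above roughly $\sqrt{q/N}$. Following the classical plan of [12], we place $\ell$ pointer chases in series and show that their biases multiply. We obtain this product rule from semidefinite duality for quantum strategies [14, 15], which requires no conditioning on the memory.

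**Fixed precision.** The constant $\varepsilon_0$ in Theorem 2 decreases exponentially with $K$. At a precision independent of $K$, the relevant depth is $\sqrt K$.

**Corollary 3** *Let $k=2$, $P(\hat A)=\hat A^K$ and $\varepsilon=1/100$. There are absolute constants $c_1,c_2>0$ such that, for all fixed $K$ and $p\le\sqrt K$, estimating $L$ in $p$ passes requires $\Omega(N^{1-c_1p/\sqrt K})$ qubits and can be done with $O(N^{1-c_2p/\sqrt K}\log N)$ bits.*

The same instances give a quantum counterpart of the pass–space trade-offs in [12].

**Corollary 4** *For fixed $p$ and fixed, sufficiently small $\varepsilon$, a $p$-pass quantum algorithm that estimates the number of connected components of a graph within $\varepsilon N$ needs $\Omega(N^{1-c_3\varepsilon p})$ qubits, where $c_3$ is an absolute constant.*

## 5 Discussion and Outlook

We determined how far the space reduction of a QGCN extends when sequential reads replace the QRAM. On arbitrary graphs, a polylogarithmic quantum memory saves one pass at odd depth and none at even depth. On regular graphs of fixed degree, it still needs a number of passes linear in $K$, or linear in $\sqrt K$ for $\hat A^K$ on 2-regular graphs at precision $1/100$.

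The thresholds in Theorem 1 are exact, but we do not claim that the exponents $1/4$ and $1/2$ are optimal. Theorem 2 leaves a gap between $2/\ell$ and $1/\ell$, and its lower bound is informative only for $K\ge4p-1$. Random record orders and nonlinear activations are not covered.

# APPENDIX

Appendix A states the tools for the lower bounds, and Appendix B gives the three algorithms. The lower bounds are proved in Appendix C for arbitrary graphs and in Appendix D for regular graphs. Appendix E proves the two helper lemmas.

## A Lower-bound preliminaries

### A.1 Pointer chases

A *chase of depth $r$ on $n\ge2$ names* involves a referee and parties $0,\dots,r$. Party 0 holds symbols $z_1,\dots,z_n$, drawn independently from a finite distribution $\mu$. Each party $h\ge1$ holds a uniform permutation $f_h$ of $[n]$. All inputs are independent. Everyone has unlimited private quantum memory, and there is no initial entanglement. The protocol has three stages:

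1. The participants communicate according to any fixed schedule.
2. The referee receives an independent uniform pointer $i\in[n]$.
3. There are $r$ *sweeps*. In each, messages travel along the route referee $\to0\to1\to\dots\to r\to$ referee. The referee then outputs a classical value $R$.

The *target* is $u=f_1\circ\dots\circ f_r(i)$.

**Lemma 5** *Suppose that each of the parties $0,\dots,r$ sends and receives at most $c$ qubits in total. If $|\phi|\le1$ and $\mathbb E_{\zeta\sim\mu}\phi(R,\zeta)=0$ for every $R$, then*

$$|\mathbb E\,\phi(R,z_u)|\le6(r+1)\sqrt{c/n}.$$

This is a version of quantum pointer chasing [16, 17] for several parties holding permutations.

Consider a stream made of consecutive batches determined by $z,f_1,\dots,f_r,i$, in that order. Running $r+1$ passes of a space-$q$ algorithm on it is a chase with $c=2(r+1)q$. Indeed, the first pass up to the batch $f_r$ is stage 1, and each later pass is a sweep. The referee processes the batch $i$. It can also process records, independent of these inputs, at the start or end of a pass.

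### A.2 Signed devices

A *signed device* has a private quantum memory and a fixed number of steps. At each step it receives a register, applies a channel to that register and its memory, and returns a register. After the last step it measures its memory to obtain a sign $s\in\{\pm1\}$, which it does not reveal.

A *tester* is a machine with unlimited memory, initially independent of the device, that calls the steps in order and outputs $R\in[-1,1]$. The *bias* of the device is the maximum of $\mathbb E[Rs]$ over testers.

**Lemma 6 (XOR lemma)** *Let $\ell$ independent signed devices have biases $\delta_1,\dots,\delta_\ell$. Any tester that interleaves their steps according to a fixed schedule satisfies*

$$|\mathbb E[R\,s_1\cdots s_\ell]|\le\delta_1\cdots\delta_\ell.$$

The analogous statement for classical systems appears in [18].

### A.3 Layered instances

The hard graphs for Theorems 1 and 2 have layers $V_0,\dots,V_K$. Every edge lies within a layer or between consecutive layers, apart from separate components used for padding.

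Each node of $V_0$ and $V_K$ has a sign. We encode it by the basis vector $|1\rangle$ or $|2\rangle$, used as the feature on $V_0$ and as the label on $V_K$. All other features are $|3\rangle$, all other labels are $|4\rangle$, and $U=\mathbb 1$. Only walks from $V_0$ to $V_K$ then contribute to Eq. 1, and these must advance at every step. Hence

$$-L=\frac{a_K}{N}\sum_{\substack{v_0\sim\dots\sim v_K,\ v_s\in V_s\\ v_0,\,v_K\text{ have equal signs}}}\frac1{\sqrt{d_{v_0}d_{v_K}}}\prod_{s=1}^{K-1}\frac1{d_{v_s}}. \tag{2}$$

## B Streaming algorithms

It suffices to treat each monomial $\hat A^j$ with $1\le j\le K$. A constant term in $P$ is estimated by sampling nodes. Since $\|\hat A\|\le1$, classical algorithms may round features and labels to constant precision.

We regard the node record of $v$ as its self-loop, so that exactly $d_v$ records contain $v$. A walk $v_0,\dots,v_j$ then uses a sequence of records $e_1,\dots,e_j$. A consecutive pair in such a sequence is a *descent* if the second record arrives strictly before the first.

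### B.1 Classical algorithm for $K\le2p-2$

The *pattern* of a walk lists, for each $s<j$, whether $e_{s+1}$ is later than, equal to, or earlier than $e_s$. We estimate the contribution of each of the $3^{j-1}$ patterns separately. In one of its two directions, a pattern has at most $\lfloor(j-1)/2\rfloor\le p-2$ descents. We sample the walk in that direction, and index it accordingly.

Choose $v_0$ uniformly, and choose $e_1$ uniformly among the $c_0=d_{v_0}$ records containing it. Given $e_s$ and $v_s$, choose $e_{s+1}$ uniformly among the $c_s\le d_{v_s}$ records at $v_s$ that the pattern allows.

Each choice uses reservoir sampling, which also counts $c_s$. It is made in the same pass as the previous choice unless the pair is a descent, in which case it is made in the next pass. Whenever a reservoir replaces its record, all subsequent choices restart with fresh coins.

The walk is known after $p-1$ passes. The last pass reads its degrees and the data at its ends. Set

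$$Z=\prod_{s=0}^{j-1}c_s\hat A_{v_sv_{s+1}},$$

or $Z=0$ if some choice was impossible. A given walk is drawn with probability $(N\prod_sc_s)^{-1}$. Therefore $Z$, multiplied by the overlap in Eq. 1 for the two ends, is an unbiased estimator of the pattern's contribution. Moreover,

$$\mathbb E Z^2\le\frac1N\sum_{v_0\sim\dots\sim v_j}\ \prod_{s=0}^{j-1}\frac{d_{v_s}}{d_{v_s}d_{v_{s+1}}}=1,$$

as one sees by summing over $v_0,v_1,\dots$ in turn. A constant number of parallel copies suffices, which proves Theorem 1(a). $\square$

### B.2 Quantum algorithm for $K\le2p-1$

We use Szegedy's factorization [19]

$$\hat A=S^\dagger WS,\qquad S|v\rangle=d_v^{-1/2}\sum_{w\sim v}|v,w\rangle,$$

where $W$ swaps the two registers. The difficulty is to apply $S$ without knowing the degrees. Degree-dependent quantum sketches were first built in [4]. Here we use damping at a random rate.

**One pass.** Let a neighbour register have the basis $\{\bot\}\cup[N]$. For $\lambda>0$, define

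$$E_w|\bot\rangle=e^{-\lambda}\big(|\bot\rangle+\sqrt\lambda\,|w\rangle\big),\qquad E_w|w\rangle=0,\qquad E_w|w'\rangle=e^{-\lambda}|w'\rangle\quad(w'\ne w,\bot).$$

The columns are orthogonal and $e^{-2\lambda}(1+\lambda)\le1$, so $E_w$ is a contraction. We implement each contraction as one outcome of a two-outcome measurement. If the other outcome ever occurs, the run returns 0.

When a record shows that $w\sim v$, apply $E_w$ controlled on the node register being $v$. An edge record triggers this in both directions. Whatever the order, a full pass maps

$$|v,\bot\rangle\mapsto e^{-\lambda d_v}|v\rangle\Big(|\bot\rangle+\sqrt\lambda\sum_{w\sim v}|w\rangle\Big).$$

Projecting away from $\bot$ gives the map

$$S_\lambda|v\rangle=\sqrt\lambda\,e^{-\lambda d_v}\sum_{w\sim v}|v,w\rangle.$$

Since this also holds for the reversed order, applying the operators $E_w^\dagger$ and then projecting onto $\bot$ gives $S_\lambda^\dagger$. The two procedures commute when they share the node register as a control and use different neighbour registers. Thus one pass implements $S_{\lambda'}S_\lambda^\dagger$.

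**Averaging the rate.** Fix a small $\delta>0$. Draw $\ln\lambda$ uniformly, subject to $\delta^2/N\le\lambda\le\ln(1/\delta)$, and let $\Lambda=O(\log N)$ be the length of its range. For $1\le d\le N$,

$$\mathbb E\big[\sqrt\lambda\,e^{-\lambda d}\big]=\frac1{\Lambda\sqrt d}\int_{\delta^2d/N}^{d\ln(1/\delta)}t^{-1/2}e^{-t}\,dt=\frac{\sqrt\pi}{\Lambda\sqrt d}(1-\eta_d).$$

The two omitted tails are at most $2\delta$ and $\delta$, so $0\le\eta_d\le2\delta$. Consequently $(\Lambda/\sqrt\pi)\,\mathbb E S_\lambda$ is a contraction within $2\delta$ of $S$ in operator norm.

**Cost evaluation.** Write $j=a+b-1$ with $1\le a,b\le p$. Prepare a control qubit in $|+\rangle$ and the node register in uniform superposition. During the first pass, the record of $v$ prepares the data register in $|x_v\rangle$ on control 0 and in $|y_v\rangle$ on control 1, conditioned on the node being $v$. This loads the normalized states $|\psi_X\rangle$ and $|\psi_Y\rangle$ of [2].

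On control 0, apply $S_\lambda$ during the first pass and $S_{\lambda'}S_{\lambda''}^\dagger W$ in each of the next $a-1$ passes. On control 1, do the same with $b$ in place of $a$. All $2j$ rates are independent. Finally, measure the $\pm1$-valued observable

$$|1\rangle\langle0|\otimes W\otimes U+\text{h.c.}$$

Multiply the result by $(\Lambda/\sqrt\pi)^{2j}$. The expectation is linear in each of the $2j$ random maps, so it lies within $4j\delta$ of

$$\mathrm{Re}\,\langle\psi_Y|(S^\dagger WS)^j\otimes U|\psi_X\rangle=\mathrm{Re}\,\langle\psi_Y|\hat A^j\otimes U|\psi_X\rangle.$$

We average $O(\Lambda^{4j})$ parallel runs, each on $O(\log N)$ qubits. A run has $O(N^2)$ operations, so $O(\log N)$ bits of precision suffice for rates and angles. Every gate is determined by the current record and the stored rates. This proves the upper bound in Theorem 1(b). $\square$

### B.3 Classical algorithm for regular graphs

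Here a walk of length $j$ has the known weight $(k+1)^{-j}$. To evaluate its contribution, we need its $j$ records and the node records of its two ends. These form a sequence of at most $K+2$ records, in which consecutive records share a node.

Cut this sequence by a fixed rule into at most $\ell$ segments of at most $2p$ records. Each segment has at most $p-1$ descents in one of its two directions. Choose such a direction by a fixed rule, and call its first record an *anchor* of the walk.

In the first pass, mark each record independently with probability $\gamma$, and store marked records at level 0. In every pass, if an arriving record shares a node with a stored record of level $h<2p-1$, store it at level $h+1$, unless it qualifies for a lower level. Arrival positions are stored too. Since the degree is fixed, the expected number of stored records is $O(\gamma N)$.

If an anchor is marked, its segment is stored within $p$ passes, because only a descent forces a wait for the next pass. The algorithm can therefore list exactly the walks whose anchors are all marked. It sums their contributions to $NL$, dividing each by $\gamma^a$, where $a\le\ell$ is the number of distinct anchors.

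This sum is unbiased. There are $O(N)$ walks, and each shares records with $O(1)$ others, so the variance is $O(N\gamma^{-\ell})$. Take $\gamma$ to be a large constant times $N^{-1/\ell}$, and abort if the storage exceeds ten times its expected bound. The inequalities of Chebyshev and Markov give the upper bound in Theorem 2. $\square$

## C Lower bounds on arbitrary graphs

### C.1 The funnel

Let $m\ge2$, and let $T$ be a set of *tracks*. A *funnel of depth $r$* has one outer layer and $r+1$ inner layers, each with $|T|m^2$ nodes. An inner layer consists of groups of $m$ nodes, indexed by $(j,\tau)\in[m]\times T$. The outer layer has $m^2$ leaves for each track.

The edges depend on a pointer $i\in[m]$ and on permutations $f_1,\dots,f_r$ of $[m]$:

- The leaves of track $\tau$ attach to the group $(i,\tau)$ of the first inner layer. Each leaf has one neighbour, and each node of the group receives $m$ leaves.
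- For $1\le s\le r$, each group $(j,\tau)$ of inner layer $s$ is completely joined to the group $(f_{r+1-s}(j),\tau)$ of inner layer $s+1$.

A walk that starts at a leaf of track $\tau$ and always advances ends in the group $(u,\tau)$, where $u$ is the target of the chase. Both constructions below use two funnels with the same pointer and permutations, facing each other. Isolated nodes pad the graph to size $N$.

### C.2 Quantum lower bound for $K\ge2p$

Take one track and $r=p-1$, and identify the last inner layers of the two funnels. This gives layers $V_0,\dots,V_{2p}$. Append $K-2p$ further layers using fixed perfect matchings, and give all end nodes the sign $+$.

Add a pool of $m$ new nodes to $V_p$. For uniform $z\in\{\pm1\}^m$, join group $j$ of $V_p$ completely to the pool exactly when $z_j=-1$. We may take $m=\Theta(\sqrt N)$.

There are $m^{2p+1}$ walks in Eq. 2, all of the same weight, so

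$$-L=\frac{a_K\,m^{2p+1}}{2\cdot3^{K-2p}\,N\,(2m+1)^{2p-2}\,d},\qquad d=\begin{cases}2m+1&\text{if }z_u=+1,\\3m+1&\text{if }z_u=-1.\end{cases}$$

The two values differ by $\Omega(1)$. For small $\varepsilon$, an estimate of $L$ therefore gives a guess $R\in\{\pm1\}$ with $\mathbb E[Rz_u]\ge1/3$.

Stream the fixed records, followed by the batches $z,f_1,\dots,f_{p-1},i$. Lemma 5 with $\phi(R,\zeta)=R\zeta$ gives $1/3\le6p\sqrt{2pq/m}$. Hence $q=\Omega(\sqrt N)$, which is Theorem 1(c). $\square$

### C.3 Classical lower bound for $K=2p-1$

For $\xi\in\{\pm1\}^t$ and a matching $M$ on $[t]$, write $M\xi=(\xi_a\xi_b)_{\{a,b\}\in M}$. We use the main technical theorem of [3], with matching density $1/4$.

**Lemma 7 (Gavinsky et al.)** *Let $4\mid t$ and $c\ge1$. Let $\xi$ be uniform on a set of at least $2^{t-c}$ strings, and let $M$ be a uniform matching with $t/4$ edges. On average over $M$, the total variation distance of $M\xi$ from uniform is $O(c/\sqrt t)$.*

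**The instance.** Suppose first that $p\ge2$. Take two funnels of depth $r=p-2$, with tracks $T=[t]\times\{\pm1\}$ and $t=4m^2$. Together they have $2p=K+1$ layers, and we may take $m=\Theta(N^{1/4})$. On both sides, the leaves of track $(a,\sigma)$ have the sign $\sigma\xi_a$.

For each $j\in[m]$, the symbol $z_j=(M_j,w_j)$ consists of a matching with $t/4$ edges and a sign for each edge. For each edge $\{a<b\}$ of $M_j$, with sign $w$, and for each $\sigma$, join two groups in the last inner layers completely. These are the left group $(j,(a,\sigma))$ and the right group $(j,(b,\sigma w))$. Eq. 2 becomes

$$-L=\frac{a_K\,m^{K+1}}{N(2m+1)^{K-1}}\cdot\#\{\text{coordinates where }w_u\text{ and }M_u\xi\text{ agree}\}.$$

In the *null* distribution, all inputs are uniform and independent. The *planted* distribution is the same, except that $w_u=M_u\xi$. The count is $t/4$ in the planted case, and is $t/8+o(t)$ with probability $1-o(1)$ in the null case.

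For small $\varepsilon$, the algorithm thus distinguishes the two distributions with advantage $1/3-o(1)$. By fixing its coins, we may assume that it is deterministic.

**The bound.** Stream all node records first, followed by the batches $z,f_1,\dots,f_r,i$. Let $R$ list the memory contents just before and just after the node records in each pass. It has $2pq$ bits.

Let $A_R$ be the set of strings $\xi$ that produce these $p$ transitions. Under the null distribution, given $R$ and all inputs other than $\xi$, the string $\xi$ is uniform on $A_R$. Each value of $R$ has probability at most $|A_R|/2^t$. Hence $|A_R|\ge2^{t-2pq-7}$, except with probability $2^{-7}$.

The output is a function of $R$ and of the inputs other than $\xi$. The planted law of these variables has density $g_R(z_u)$ with respect to their null law, where

$$g_R(M,w)=2^{t/4}\Pr_{\xi\in A_R}[M\xi=w].$$

The advantage is therefore at most $\mathbb E_{\rm null}(1-g_R(z_u))_+$.

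Under the null distribution, $R$ can be produced by a chase of depth $p-2$. The referee draws $\xi$ and handles the node records, and the simulation stops after the node records of pass $p$. Apply Lemma 5 to

$$\phi(R,\zeta)=(1-g_R(\zeta))_+-\mathbb E_{\zeta'}(1-g_R(\zeta'))_+.$$

The subtracted term is exactly the average distance in Lemma 7 for the set $A_R$. We obtain

$$\frac13-o(1)\le2^{-7}+O\Big(\frac{2pq+7}{\sqrt t}\Big)+6p\sqrt{\frac{2pq}{m}}. \tag{3}$$

Since $\sqrt t=2m$, this forces $q=\Omega(m)=\Omega(N^{1/4})$.

For $p=1$, omit the funnels. Each track is a single node on each side, and one symbol $(M,w)$ joins the two sides by the same rule, with $t=\Theta(N)$. Under the null distribution this symbol is independent of $R$, so Eq. 3 holds without its last term. This completes Theorem 1(b). $\square$

## D Lower bounds on regular graphs

We may assume $\ell\ge3$, as the bound is otherwise trivial. Note that $2p(\ell-1)\le K+1$.

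### D.1 Hypermatching behind pointer chases

Let $n$ be even. There are $\ell$ independent *blocks*. Block $b$ consists of a uniform string $z^b\in\{\pm1\}^n$ and uniform permutations $f^b_1,\dots,f^b_{p-1}$ of $[n]$. Define

$$Z^b(i)=z^b_{f^b_1\circ\dots\circ f^b_{p-1}(i)}.$$

Independently, draw tuples $e^1,\dots,e^n\in[n]^\ell$, whose $b$-th coordinates form an independent uniform permutation of $[n]$ for each $b$. Each tuple $e$ has a sign $w_e$, and is *satisfied* if

$$w_e\prod_{b=1}^{\ell}Z^b(e_b)=1.$$

In the distribution $\mathcal D_j$, the signs of the first $j$ tuples are chosen to satisfy them, and all other signs are uniform.

The stream presents the blocks one after another, each in the order $z^b,f^b_1,\dots,f^b_{p-1}$. A final batch depends only on the signed tuples.

**Proposition 8** *The acceptance probabilities of a $p$-pass, $q$-qubit algorithm on $\mathcal D_0$ and $\mathcal D_{n/2}$ differ by at most*

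$$\frac n2\left(\frac{144\,p^3q}{n}\right)^{\ell/2}.$$

*Proof.* Fix $j<n/2$. Condition on the first $j$ tuples, on all names along their pointer chains, and on the bits at the ends of those chains. These data have the same law under $\mathcal D_j$ and $\mathcal D_{j+1}$.

After relabelling the unused names, the remaining parts of the blocks are independent uniform blocks on $n-j\ge n/2$ names. The coordinates of $e=e^{j+1}$ are independent uniform pointers into them.

The density of $\mathcal D_{j+1}$ with respect to $\mathcal D_j$ is $1+w_e\prod_bZ^b(e_b)$. Writing $\mathrm{acc}$ for the indicator of acceptance, the difference of the conditional acceptance probabilities is

$$\mathbb E_{\mathcal D_j}\Big[\mathrm{acc}\cdot w_e\prod_bZ^b(e_b)\Big]. \tag{4}$$

Turn block $b$ into a signed device. It privately draws the remaining part of the block and the pointer $e_b$. It has one step per pass, in which it receives the $q$ qubits, runs the algorithm over the block, and returns them. Between the first two of these steps (or after the only one), an extra step outputs $e_b$. Its sign is $Z^b(e_b)$.

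A tester for this device is the referee of a chase of depth $p-1$ with $c=2pq$. By Lemma 5, the bias of the device is at most

$$6p\sqrt{2pq/(n-j)}\le12\sqrt{p^3q/n}.$$

One tester with access to all $\ell$ devices can simulate the algorithm on $\mathcal D_j$. It sends the memory through the first step of every device, and then collects the coordinates of $e$. It draws the remaining tuples and all unconditioned signs itself, since these are independent of the blocks. It can now process the final batch and run the later passes.

This tester outputs $R=\mathrm{acc}\cdot w_e$. Lemma 6 bounds the absolute value of Eq. 4 by $(144p^3q/n)^{\ell/2}$. Averaging over the conditioning and summing over $j$ proves the claim. $\square$

### D.2 Embedding into a regular graph

Let each layer be $[n]\times\{\pm1\}$. We number the parts of the input by *positions* $0,\dots,K+1$. Position 0 holds the node records of $V_0$, and position $K+1$ holds those of $V_K$. Position $s$, for $1\le s\le K$, holds a perfect matching between $V_{s-1}$ and $V_s$. Put $s_b=2p(b-1)$.

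- Position $s_b$ encodes $z^b$. If it is a matching, it joins $(i,\sigma)$ to $(i,\sigma z^b_i)$. Otherwise it gives $(i,\sigma)$ the sign $\sigma z_i^b$.
- For $1\le h\le p-1$, the positions $s_b+h$ (if $b<\ell$) and $s_b-h$ (if $b>1$) encode $f^b_h$. They join $(f^b_h(i),\sigma)$, on the side nearer to position $s_b$, to $(i,\sigma)$ on the other side.
- For $b<\ell$, position $s_b+p$ joins $(e_b,\sigma)$ to $(e_{b+1},\sigma)$ for every tuple $e$. When $b=1$, the second sign is $\sigma w_e$ instead.
- Matchings beyond position $s_\ell$ are identities. If $s_\ell\le K$, the node $(i,\sigma)\in V_K$ has the sign $\sigma$.

Each tuple gives two disjoint paths from $V_0$ to $V_K$. Both have equal end signs if the tuple is satisfied, and both have unequal end signs otherwise.

To make the graph $k$-regular, add a fixed $(k-1)$-regular graph within each end layer and a fixed $(k-2)$-regular graph within every other layer. For any large $N$ with $Nk$ even, we can choose an even $n=\Theta(N)$ and pad with a separate $k$-regular graph. All fixed records go in the final batch. By Eq. 2,

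$$-L=\frac{2a_K}{N(k+1)^K}\cdot\#\{\text{satisfied tuples}\}.$$

With probability $1-o(1)$, the satisfied fraction is $1/2+o(1)$ under $\mathcal D_0$ and $3/4+o(1)$ under $\mathcal D_{n/2}$. For small $\varepsilon$ and large $N$, estimating $L$ therefore distinguishes them with advantage at least $1/4$. Proposition 8 gives

$$q\ge\frac{n\,(2n)^{-2/\ell}}{144\,p^3},$$

which completes the proof of Theorem 2. $\square$

### D.3 Proofs of the corollaries

*Proof of Corollary 3.* Build the $2n$ paths of Appendix D.2 for a depth $K'$, without the edges inside layers. Extend each path at both ends by a tail of $K'+1$ nodes. Move the sign of each old endpoint to all nodes of its tail, as a feature on the left and as a label on the right. Then take two copies of this graph and join corresponding endpoints. Each new record is either fixed or determined by a single batch, so Proposition 8 still applies.

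The result is a union of cycles of length $M=6(K'+1)$. On each cycle, a third of the nodes carry the feature sign and another third carry the label sign. Padding by one more cycle of bounded length changes $L$ by $o(1)$.

The eigenvalues of $\hat A$ on a cycle are $(1+2\cos(2\pi j/M))/3$. Take $K'=\lfloor c\sqrt K\rfloor$ for a small absolute constant $c$. If $K'<4p-1$, the claimed lower bound is trivial for a suitable $c_1$. Otherwise, $\hat A^K$ is within $10^{-3}$ in norm of the projector that averages over each cycle.

Hence $-L$ is within $10^{-3}+o(1)$ of one ninth of the satisfied fraction. The two cases differ by at least $1/36-2\cdot10^{-3}-o(1)$, which exceeds $2\varepsilon$ for large $N$. Proposition 8 gives the lower bound, since now $\ell\ge c\sqrt K/(2p)$.

For the upper bound, $x^K$ is within $\delta$ on $[-1,1]$ of a polynomial of degree $\lceil\sqrt{2K\ln(2/\delta)}\rceil$ [20]. Apply Appendix B.3 to that polynomial, with $\delta=\varepsilon/2$ and precision $\varepsilon/2$. $\square$

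*Proof of Corollary 4.* Build the same $2n$ paths with $K+1=\lfloor1/(20\varepsilon)\rfloor$. Add one root node, and replace the node records by edges from the root to every endpoint of sign $+$.

A satisfied tuple leaves exactly one of its two paths detached from the root, while an unsatisfied tuple leaves none. The number of components is therefore one plus the number of satisfied tuples, up to $O(1)$ padding nodes. The two cases differ by $(1-o(1))N/(8(K+1))>2\varepsilon N$. Proposition 8 applies with $\ell\ge1/(40\varepsilon p)$. $\square$

## E Helper lemmas

### E.1 Proof of Lemma 5

We follow the local-transition method of [16, 17]. Entropies are in nats. Let

$$H(\rho,\rho')^2=1-\big\|\sqrt\rho\sqrt{\rho'}\big\|_1.$$

We use the following standard facts:

- $H$ is a metric, $H^2$ is jointly convex, and $H(\rho,\rho')^2\le D(\rho\|\rho')/2$.
- By Uhlmann's theorem, purifications of $\rho$ and $\rho'$ can be brought to Euclidean distance $\sqrt2\,H(\rho,\rho')$ by a unitary on the purifying system.
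- If the classical variables $X_a$ are independent, then $\sum_aI(X_a;Q)\le\ln\operatorname{rank}\rho_Q$.

Purify the protocol. Each party holds its input in superposition and uses it only as a control, and all operations are isometries. Let $|\psi\rangle$ be the state after stage 1, and let $\rho$ be its reduction to everything outside party $r$. That party has exchanged at most $c$ qubits, so $\operatorname{rank}\rho\le2^c$. The same bound holds after conditioning on any event about its input. We argue by induction on $r$.

**Base case.** Let $r=0$, and let $\rho_{i\zeta}$ be the outside state given $z_i=\zeta$. The third fact gives $\mathbb E_{i,\zeta}D(\rho_{i\zeta}\|\rho)\le c/n$. By Pinsker's inequality,

$$\mathbb E\|\rho_{i\zeta}-\rho\|_1\le\sqrt{2c/n}.$$

There are no sweeps, so $R$ comes from a measurement of the outside system that depends only on $i$. Replacing $\rho_{i\zeta}$ by $\rho$ makes the expectation of $\phi$ zero, which proves the bound.

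**One value of a permutation is hidden.** Let $r\ge1$. Write $|\psi_{ij}\rangle$ for $|\psi\rangle$ conditioned on $f_r(i)=j$, and $\rho_{ij}$ for its outside state. We claim that

$$\mathbb E_{i,j}H(\rho_{ij},\rho)^2\le\frac{6c\ln2}{n}. \tag{5}$$

Choose $\lfloor n/2\rfloor$ disjoint pairs in $[n]$ uniformly at random. Let $\Gamma$ consist of these pairs and their unordered images under $f_r$. Given $\Gamma$, the permutation is described by one independent uniform bit per pair.

For a given pair, let $\rho^0$ and $\rho^1$ be the outside states given $\Gamma$ and the value of its bit, and let $\bar\rho$ be their mean. The first fact gives

$$H(\rho^0,\rho^1)^2\le D(\rho^0\|\bar\rho)+D(\rho^1\|\bar\rho).$$

The right side is twice the information that the outside holds about this bit. By the third fact, its average over pairs is at most $2c\ln2/\lfloor n/2\rfloor\le6c\ln2/n$.

Now pick a random pair, a random element $i$ of it, and a random ordering $(j,j')$ of its images. The triple $(i,j,j')$ is uniform subject to $j\ne j'$. Given this triple, drawing $\Gamma$ and then drawing $f_r$ subject to $\Gamma$ and $f_r(i)=j$ yields a uniform permutation with $f_r(i)=j$. Indeed, for each such permutation, the partner of $i$ is the preimage of $j'$ with the same probability $1/(n-1)$. The same holds with $j$ and $j'$ exchanged.

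Thus the two conditional states average to $\rho_{ij}$ and $\rho_{ij'}$. Joint convexity bounds $\mathbb E\,H(\rho_{ij},\rho_{ij'})^2$ by $6c\ln2/n$. Since $\rho=\frac1n\sum_{j'}\rho_{ij'}$, a second use of convexity gives Eq. 5.

**Removing one party.** By Uhlmann's theorem, there are unitaries $V_{ij}$ on the registers of party $r$ such that

$$\big\|V_{ij}|\psi\rangle-|\psi_{ij}\rangle\big\|=\sqrt2\,H(\rho_{ij},\rho).$$

The quantity $\mathbb E\,\phi(R,z_u)$ is an average over uniform $i$ and $j$. Each term is the expectation of an observable of norm at most one, after stage 3 has been run from $|\psi_{ij}\rangle$. This observable involves only $R$, the value $j$, and the inputs of parties $0,\dots,r-1$. Starting from $V_{ij}|\psi\rangle$ instead changes the average by at most

$$2\sqrt2\,\sqrt{6c\ln2/n}\le6\sqrt{c/n}.$$

The modified experiment is a chase of depth $r-1$ with pointer $j$. Its referee plays both the old referee and party $r$, and draws $i$ itself. Its stage 1 consists of the old stage 1 and the first sweep, up to the message sent by party $r-1$.

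That part of the sweep does not touch the registers of party $r$, so $V_{ij}$ can be postponed until after it. The new referee then receives $j$, applies $V_{ij}$, and completes the sweep internally. Exactly $r-1$ sweeps remain, and the communication of the other parties is unchanged.

By induction, the modified expectation is at most $6r\sqrt{c/n}$ in absolute value. Adding the error proves the lemma. $\square$

### E.2 Proof of Lemma 6

By randomized rounding, we may assume that testers output $\pm1$. Fix the dimensions of the registers exchanged with one device. We use the following results of Gutoski and Watrous [14]. There are compact convex sets $\mathcal Q$ and $\mathcal T$ of positive semidefinite operators, representing strategies and co-strategies, with these properties:

1. Signed devices are represented by exactly the pairs $Q_\pm\succeq0$ with $Q_++Q_-\in\mathcal Q$. Testers are represented by exactly the pairs $T_\pm\succeq0$ with $T_++T_-\in\mathcal T$.
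2. The probability of sign $s$ and output $R$ is $\mathrm{Tr}(Q_sT_R)$.
3. For $Y\succeq0$, $\ \max_{T\in\mathcal T}\mathrm{Tr}(YT)=\min\{\lambda\ge0: Y\preceq\lambda Q\text{ for some }Q\in\mathcal Q\}$.

The third property is their formula for the maximum probability of forcing an outcome. It extends to all $Y\succeq0$ by scaling, because $\mathcal Q$ contains a multiple of the identity.

Consider a device of bias $\delta$, and let $\Delta=Q_+-Q_-$. For every tester,

$$\mathbb E[Rs]=\mathrm{Tr}\,\Delta(T_+-T_-).$$

We first derive the dual description of $\delta$, in the spirit of [15]. For fixed $T\in\mathcal T$, semidefinite duality gives

$$\max_{T_\pm\succeq0,\ T_++T_-=T}\mathrm{Tr}\,\Delta(T_+-T_-)=\inf_{Y\succeq\pm\Delta}\mathrm{Tr}(YT),$$

since the program on the right is strictly feasible. The set $\mathcal T$ is compact and convex, so the minimax theorem yields

$$\delta=\inf_{Y\succeq\pm\Delta}\ \max_{T\in\mathcal T}\mathrm{Tr}(YT).$$

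Every feasible $Y$ is positive semidefinite. By the third property, for each $\delta'>\delta$ there is a $Q\in\mathcal Q$ with $\pm\Delta\preceq\delta'Q$. Then

$$Q'_\pm=\tfrac12\left(Q\pm\Delta/\delta'\right)$$

represents a valid signed device, and $\Delta=\delta'(Q'_+-Q'_-)$. Against every tester, the correlation of the original device is therefore exactly $\delta'$ times that of this new device.

Now return to the $\ell$ devices. From the viewpoint of device $b$, the tester and all other devices together form a single tester, with output $R\prod_{a\ne b}s_a$. Replacing device $b$ as above extracts a factor $\delta'_b$ from $\mathbb E[Rs_1\cdots s_\ell]$. The replacement is a valid device with the same steps, so we can repeat this for each $b$ in turn.

The expectation that remains has absolute value at most one. Letting each $\delta'_b$ decrease to $\delta_b$ completes the proof. $\square$
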